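# GENERIC LAGRANGE MULTIPLIERS UNDER INCLUSION CONSTRAINTS AND A FIXED CONVEX CONSTRAINT: THE SHARP ORDER OF SMOOTHNESS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a weakly convex extended-real-valued function on $\mathbb R^n$ subject to $y\in G(x)\times\{h(x)\}$, where $G$ has solid convex values and a weakly convex support function, and $h$ has $c\ge2$ components. If $h$ is of class $C^k$ with $k=\max\{3,n-c-1\}$, then for almost every $y$ every local solution has a Lagrange multiplier. When $n-c$ is large, no smaller integer $k$ suffices, even if the objective is perturbed too and the corank of $Dh$ never exceeds one. The counterexample is built from sets of Besicovitch type. For each finite $k$ and large $n$, the same construction gives a convex-valued mapping into the plane, with a $C^k$ support function and no singleton values, for which multipliers and regularity fail on a set of right-hand sides of positive measure.

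*Key words and phrases:* Optimality conditions, Inclusion constraints, Support function, Generic properties, Besicovitch sets.

*2020 Mathematics Subject Classification.* Primary 90C46; Secondary 49J53, 58K05, 28A75.

## 1. INTRODUCTION

Optimality conditions for the problem

$$(P_y)\qquad \text{Minimize } f(x)\ \text{ subject to } y\in F(x),$$

where $f$ takes values in $\mathbb R\cup\{+\infty\}$ and $F$ is convex-valued, can be written in terms of the support function of $F$. Amahroq, Gadhi and Riahi [1] obtained such conditions under the assumption that the solution is a regular point of the constraint. That assumption concerns an unknown point. It is therefore natural to ask whether a multiplier rule holds without it for almost every $y$.

For smooth programs with $n$ variables and $c$ equations, the answer goes back to Spingarn and Rockafellar [14]: Sard's theorem gives a constraint qualification for almost every $y$ when the constraints are of class $C^{n-c+1}$ (see [3, Theorem 2.7]). Clarke [5] showed that no smoothness is needed for Lipschitz inequalities alone, and Burke [4] obtained calmness on a dense set of parameters. Constraints that are not perturbed, which in $(P_y)$ form the domain of $f$, were allowed by Spingarn [13] when they have a smooth facial structure, and by Drusvyatskiy, Ioffe and Lewis [6] when all data are semi-algebraic. For an arbitrary convex domain, the constraint qualification can fail on an open set of right-hand sides even when the equations are polynomial (Remark 4.4).

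Our aim is to find how much smoothness the multiplier rule needs in this setting. We take $F=G\times\{h\}$, with weakly convex data, solid values of $G$, and $c\ge 2$ equations. For large $n-c$, the exact integer order required of $h$ is $n-c-1$. If the domain of $f$ has a $C^q$ boundary, $q\geq 2$, and $n-c$ is large in terms of $q$, the exact order is $n-c+1-q$ (Theorems 4.1 and 4.5). We do not determine the best order in small dimensions.

The obstruction occurs at boundary points of the domain where $Dh$ has corank one. Near such points the problem can describe a moving segment, with $y$ reached most cheaply at an endpoint. We use the compression of Besicovitch [2], in the spirit of Nikodym [10], to make this happen for a set of $y$ of positive measure. The segments are indexed by a Cantor set on which the data are flat, as in the examples of Whitney [16] and Kaufman [9]. The main new step is to order the segments by cost so that each is covered by endpoints of cheaper ones, with an arbitrarily small loss of smoothness. On the positive side, we borrow the monotonicity argument of [5], and we follow Rifford [11] in treating corank one through one-sided derivatives of a value function.

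Section 2 fixes the notation and collects classical facts. Section 3 constructs the family of segments. Section 4 proves the multiplier rule and its sharpness, and applies both to mathematical programming.

## 2. PRELIMINARIES

Let $F$ be a mapping from $\mathbb R^n$ into a Euclidean space, with nonempty closed convex values. As in [1], put

$$C_F(p,x):=\inf_{y\in F(x)}\langle p,y\rangle,\qquad Y_F^*:=\{p: C_F(p,x)>-\infty\}.$$

In all cases below $Y_F^*$ does not depend on $x$. The epi-gradient $\partial_e\varphi(x)$ is the set of linear minorants of the lower epi-derivative of $\varphi$ at $x$. In finite dimension it consists of the vectors $\xi$ such that $\varphi(x')\ge\varphi(x)+\langle\xi,x'-x\rangle+o(|x'-x|)$.

We call $\varphi$ *weakly convex* if for each ball there is $\kappa$ such that $\varphi+\kappa|\cdot|^2$ is convex on that ball. Solutions of $(P_y)$ are understood to lie in $\operatorname{dom}f$, and they are global unless called local.

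**Definition 2.1.** A *multiplier* at a feasible point $\bar x$ of $(P_y)$ is a vector $p\in Y_F^*$ such that

$$C_F(p,\bar x)=\langle p,y\rangle,\qquad 0\in\partial_ef(\bar x)+\partial_eC_F(p,\cdot)(\bar x).$$

The point $\bar x$ is *regular* if, for some $M$, one has $d(x,F^{-1}(y))\le M\,d(y,F(x))$ for all $x$ near $\bar x$.

We write $a\lesssim b$ when $a$ is at most a constant times $b$, and $a\asymp b$ when also $b\lesssim a$. Three classical results will be used.

**(A)** (Federer [8, 3.4.3].) If $h:\mathbb R^n\to\mathbb R^c$ is $C^k$ and $0\le r<n$, then $h(\{\operatorname{rank}Dh\le r\})$ has zero Hausdorff measure of dimension $r+(n-r)/k$.

**(B)** (Yomdin [17].) Let $T$ be a real polynomial of degree at most $k$ on $\mathbb R^N$. The values of $T$ at those points of a ball of radius $R$ where $|\nabla T|\le\varepsilon$ can be covered by $M(N,k)$ intervals of length $\varepsilon R$.

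Apply this to a Taylor polynomial of a $C^k$ function $g$. It follows that the critical values of $g$ on a cube $Q$ of side $R$ have measure $\lesssim R^k\operatorname{osc}_QD^kg$.

**(C)** (Saks [12, Chapter IX].) For any real function of one variable, the points where the right derivative is $-\infty$ form a null set.

Consequently, if $V:\mathbb R^c\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and $e\ne0$, then the Borel set

$$E(V,e):=\Big\{b\in\operatorname{dom}V:\ \lim_{t\searrow0}t^{-1}\big(V(b+te)-V(b)\big)=-\infty\Big\}$$

is null. To see this, replace the infinite values by $0$ and use Fubini's theorem.

We also need Whitney's partition of unity [15, Chapter VI]. Let $Z\subset\mathbb R^N$ be compact and nonempty, let $d(z):=d(z,Z)$, and let $z^0$ denote a point of $Z$ nearest to $z$. There are a smooth, locally finite partition of unity $(\phi_j)$ on $\mathbb R^N\setminus Z$ with bounded overlap, points $z^{(j)}\in Z$ and numbers $d_j>0$ such that, on the support of $\phi_j$,

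$$d_j\asymp d(z),\qquad |z-z^{(j)}|\lesssim d(z),\qquad |D^i\phi_j(z)|\lesssim d(z)^{-i}.$$

**Lemma 2.2.** *Let $s>1$ be a non-integer. Suppose that $g:Z\to\mathbb R$ and numbers $g_j$ satisfy*

$$|g(z)-g(\tilde z)|\le M|z-\tilde z|^s,\qquad |g_j-g(z^{(j)})|\le Md_j^s .$$

*Extend $g$ by $\sum_j g_j\phi_j$ off $Z$. Then $g\in C^{\lfloor s\rfloor,\,s-\lfloor s\rfloor}$, and $|D^ig(z)|\lesssim M\,d(z)^{s-i}$ for $1\le i<s$. In particular, these derivatives vanish on $Z$.*

*Proof.* On the support of $\phi_j$ we have $|g_j-g(z^0)|\lesssim Md(z)^s$. Hence $|g(z)-g(a)|\lesssim M|z-a|^s$ for $a\in Z$, and the derivative bound holds off $Z$ for every $i\ge1$. By induction, the derivatives of order less than $s$ exist and vanish on $Z$. The Hölder estimate between $z$ and $\tilde z$ follows from the bound of order $\lfloor s\rfloor+1$ if $|z-\tilde z|\le d(z)/2$, and from that of order $\lfloor s\rfloor$ otherwise. □

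## 3. A FAMILY OF SEGMENTS COVERED BY CHEAPER ENDPOINTS

A *tile* is a parallelogram $\{(t,u):t\in I,\ |u-\ell(t)|\le\delta\}$. Here $I$ is a compact interval, the affine function $\ell$ is the *axis*, $\delta>0$ is the *half-width* and $\tau=|I|$ is the *length*. Put $S:=[0,1]\times[-1,1]$.

**Lemma 3.1.** *Let $K,J\ge2$ be integers. There are $\eta>0$ and a finite family $\mathcal A$ of tiles $a=(I_a,\ell_a,\delta_a)$ with $I_a\subset[0,1]$, each carrying an integer called its level, such that the following hold.*

**i)** *The tiles cover $S$.*

**ii)** *There are two kinds of tiles. Those of the first kind have length $1/K$ and level $1$ or $2$, and their half-widths add up to at most $3K$ on each level. Those of the second kind have length $1/(KJ)$ and level in $\{-KJ,\dots,-1\}$, and their half-widths add up to at most $4K/J$ on each level.*

**iii)** *If $\max I_a<t\le1$ and $|u-\ell_a(t)|\le\delta_a+\eta$, then $(t,u)$ belongs to a tile of lower level than $a$.*

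*Proof.* We first treat the column $[0,1]\times[-1,1]$. For $0\le j\le KJ$ put

$$T_j:=2+j/J,\qquad b_j:=(2KJ)^{j-KJ}.$$

By downward induction we define families $\mathcal L_j$ of $1/b_j$ lines such that the intervals $[\ell(1)-b_j,\ell(1)+b_j]$, $\ell\in\mathcal L_j$, subdivide $[-1,1]$. Start with $\mathcal L_{KJ}=\{0\}$. Given $\ell\in\mathcal L_j$, cut its interval into $2KJ$ equal parts. For the midpoint $u$ of each part, put in $\mathcal L_{j-1}$ the line $\tilde\ell$ through $(1,u)$ and $(T_j,\ell(T_j))$. Then

$$|\tilde\ell(t)-\ell(t)|\le b_j|T_j-t|\qquad\text{for all }t. \tag{3.1}$$

To $\ell\in\mathcal L_j$ attach the trapezoid

$$\Big\{0\le t\le1,\ \ |u-\ell(t)|\le b_j\frac{T_j-t}{T_j-1}\Big\}.$$

For $t\le 1$ the fraction does not decrease when $T_j$ is replaced by $T_{j-1}$. So each trapezoid is covered by those of its successors. It follows that the tiles $([0,1],\ell,2b_0)$, $\ell\in\mathcal L_0$, cover the column. We give them level $2$, and we give level $1$ to the tiles $([1,2],\ell,3b_0)$, $\ell\in\mathcal L_0$. The tiles of the second kind are

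$$([T_{j-1},T_j],\ \ell,\ 4b_j/J),\qquad \ell\in\mathcal L_j,\quad 1\le j\le KJ.$$

Let $\tilde\ell\in\mathcal L_i$ descend from $\ell\in\mathcal L_j$, where $i<j$. By (3.1), on $[T_{j-1},T_j]$ we have

$$|\tilde\ell-\ell|\le b_j/J+K\sum_{r<j}b_r\le2b_j/J .$$

The tiles attached to $\tilde\ell$ have half-width at most $b_j/J$, and $b_0\le b_j/J$. Thus the continuation of any tile to the right, widened by $\eta:=b_0$, is covered by later tiles up to $t=K+2$.

Now translate this family horizontally by $0,1,\dots,K-1$, keep the tiles lying over $[0,K]$, and divide the abscissa by $K$. Give level $-i$ to the tiles of the second kind lying over $[(i-1)/(KJ),\,i/(KJ)]$. Properties i) and iii) have been shown. Each translate contributes a total half-width of at most $3$ to a positive level and at most $4/J$ to a negative level, which gives ii). □

In the next statement, the first coordinate $z_1$ of $z$ plays the role of the cost.

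**Proposition 3.2.** *Let $q>1$ and $0<\varepsilon<1$ be real numbers. Let $N$ be sufficiently large, and put $s:=N-q-\varepsilon$. There exist a compact set $Z\subset\mathbb R^N$, a function $w:Z\to[0,1]$, lines $\ell_z(t)=\beta(z)+\theta(z)t$ for $z\in Z$, a Borel set $B\subset S$ of area at least $1$, and $\gamma>0$ with the following properties. Write $\pi(z):=(w(z),\ell_z(w(z)))$.*

**a)** *For $z,\tilde z\in Z$,*

$$|w(z)-w(\tilde z)|\lesssim|z-\tilde z|^q,\qquad |\beta(z)-\beta(\tilde z)|+|\theta(z)-\theta(\tilde z)|\lesssim|z-\tilde z|^s.$$

**b)** *$B\subset\pi(Z)$.*

**c)** *Let $z\in Z$ and $y=(t,u)\in B$. Suppose that $t=w(z)+r^q$ with $r>0$, and that $|u-\ell_z(t)|\le\gamma r^s$. Then there is $\tilde z\in Z$ such that*

$$\pi(\tilde z)=y,\qquad z_1-\tilde z_1\ge\gamma\,(r+|z-\tilde z|).$$

*Proof.* **Step 1: parameters.** Fix an integer $m\ge200q/\varepsilon$ and put

$$K:=\lceil2^{(q+\varepsilon/4)m}\rceil,\qquad J:=16(8K)^3.$$

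Let $m'$ be the integer with $4KJ\le2^{m'}<8KJ$; thus $m'\ge m$. Take $\mathcal A$ and $\eta$ from Lemma 3.1, and let $N_1$ be the number of tiles of $\mathcal A$. Let $M$ bound the absolute values of their slopes and the functions $|\ell_a|+\delta_a$ on $[0,1]$. None of these objects depends on $N$.

Put $m_a:=m$ or $m'$ according as $a$ is of the first or the second kind, and

$$\nu:=1+\frac{\varepsilon}{2N},\qquad \mu_a:=2^{-\nu sm_a},\qquad N_2:=N-1-N_1 .$$

We take $N\ge4q$ so large that $N_2\ge1$ and, for all $a$,

$$\mu_a\le\delta_a,\qquad KJ\mu_a\le\min\Big\{\frac12,\frac{\eta}{4M}\Big\},\qquad 2^{s/N_1}\ge KJ. \tag{3.2}$$

Note that $\nu s\le s+\varepsilon/2$ and $\nu q\le q+\varepsilon/8$. From now on, implied constants may depend on all these parameters, including $N$.

**Step 2: iteration.** Write each $a\in\mathcal A$ as a union of $n_a\le2\delta_a/\mu_a$ tiles over $I_a$, parallel to $a$ and of half-width $\mu_a$. These may overlap. We call them the *slices* of $a$, and we call $a$ their *letter*.

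For a tile $\Pi=([t_0,t_0+\tau],\ell,\delta)$, the affine map

$$A_\Pi(t,u):=(t_0+\tau t,\ \ell(t_0+\tau t)+\delta u)$$

sends $S$ onto $\Pi$. The images under $A_\Pi$ of all slices are the *children* of $\Pi$. They cover $\Pi$.

An infinite sequence $\omega$ of slices, with letters $a_1,a_2,\dots$, is called a *branch*. It determines tiles $\Pi_i=(I_i,\ell_i,\delta_i)$ of length $\tau_i$, where $\Pi_0=S$ and $\Pi_{i+1}$ is a child of $\Pi_i$. We distinguish these tiles by the finite sequences that produce them. Put

$$R_i:=2^{-\nu(m_{a_1}+\dots+m_{a_i})},\qquad\text{so that}\quad\delta_i=R_i^s.$$

The numbers $R_i$, $\tau_i$ and the slope $\theta_i$ of $\ell_i$ depend only on the letters $a_1,\dots,a_i$.

The intervals $I_i$ decrease to a point $w_\omega$. For $j\ge i$ we have

$$|\theta_{j+1}-\theta_j|\le M\delta_j/\tau_j,\qquad |\ell_{j+1}-\ell_j|\le M\tau_i\delta_j/\tau_j\ \text{ on }I_i.$$

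By (3.2), the ratio $\delta_j/\tau_j$ is at least halved at each step. Hence $\ell_j$ converges to a line $\ell_\omega$ of slope $\theta_\omega$, and

$$|\theta_\omega-\theta_j|\le2M\frac{\delta_j}{\tau_j},\qquad |\ell_\omega-\ell_j|\le2M\tau_i\frac{\delta_j}{\tau_j}\ \text{ on }I_i\quad(j\ge i). \tag{3.3}$$

**Step 3: the set $B$.** Put $\lambda:=1/(4q)$ and $\Gamma:=2^{1/\lambda}$. Call $\Pi_i$ *bad* if $\tau_i>\Gamma R_i^q$.

The tiles of $\mathcal A$ of the first kind have total area at most $12$, and those of the second kind at most $8K/J$. Slicing at most doubles these areas, while $S$ has area $2$. Consider the sum of $\operatorname{area}(\Pi_i)(\tau_i/R_i^q)^\lambda$ over all tiles of generation $i$. From one generation to the next, it is multiplied by at most

$$12\Big(\frac{2^{\nu qm}}K\Big)^{\lambda}+\frac{8K}J\,2^{\nu q\lambda m'}\le12\cdot2^{-\varepsilon m/(32q)}+\frac{8K}J(8KJ)^{1/2}\le\frac12 .$$

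So the bad tiles have total area at most $\Gamma^{-\lambda}\sum_{i\ge1}2\cdot2^{-i}=1$. Let $B$ be the complement in $S$ of their union. Call a branch *admissible* if none of its tiles is bad. The admissible branches form a compact set in the product topology.

We record the following fact.

> $(\ast)$ If $\Pi_0,\dots,\Pi_{i-1}$ are not bad and $\Pi_i$ contains a point $y\in B$, then this sequence extends to an admissible branch $\omega$ with $(w_\omega,\ell_\omega(w_\omega))=y$.

Indeed, at each step we can choose a child containing $y$, and no tile containing $y$ is bad.

**Step 4: coding the slices.** To each slice with letter $a$ we assign three binary words $\alpha_0,\alpha_1,\alpha_2$ of lengths

$$m_a-1,\qquad N_1m_a-1,\qquad N_2m_a .$$

On level $2$ the word $\alpha_0$ begins with $11$, and on level $1$ with $10$. On level $-i$ it is $0$ followed by the $(m'-2)$-digit expansion of $KJ-i$. Thus its first digit gives the kind, and lower levels come first in the lexicographic order.

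We require that $(\alpha_0,\alpha_1)$ determine the letter and that $(\alpha_0,\alpha_1,\alpha_2)$ determine the slice. For this it suffices to reserve $\lceil n_a2^{-N_2m_a}\rceil$ pairs $(\alpha_0,\alpha_1)$ for the letter $a$. We have $\nu s-N_2\le N_1+1-q-\varepsilon/2$. Hence the number of pairs needed on a positive level is at most

$$N_1+6K\,2^{(N_1+1-q-\varepsilon/2)m}\le N_1+12\cdot2^{(N_1+1-\varepsilon/4)m}\le2^{(N_1+1)m-4},$$

and on a negative level at most

$$N_1+\frac{8K}J\,2^{(N_1-\varepsilon/2)m'}\le2^{N_1m'-1}.$$

The right-hand sides are the numbers of available pairs. So the assignment exists.

**Step 5: the set $Z$.** For an infinite binary sequence $b$ and an integer $p\ge1$, put

$$\iota_p(b):=\sum_{i\ge0}2^{-\nu i}(b_{ip+1},\dots,b_{ip+p})\in\mathbb R^p.$$

Since $2^{-\nu}<1/2$, we have $|\iota_p(b)-\iota_p(\tilde b)|\asymp2^{-\nu l/p}$, where $l$ is the length of the longest common prefix. Moreover, $\iota_1$ is increasing for the lexicographic order.

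Along a branch $\omega$, concatenate the words $\alpha_0$, the words $\alpha_1$ and the words $\alpha_2$ separately. Apply $\iota_1$, $\iota_{N_1}$ and $\iota_{N_2}$ to the three sequences. This defines a point $z=z(\omega)\in\mathbb R^N$. The prefixes produced by the first $i$ steps correspond to the three scales

$$\sigma_i:=2^{\nu i}R_i\ \ge\ \rho_i:=2^{\nu i/N_1}R_i\ \ge\ R_i .$$

Let two distinct branches share exactly their first $i$ slices, and exactly their first $j$ letters, where $i\le j\le\infty$. Put $\rho_\infty=0$. The properties of the code give

$$\max\{R_i,\rho_j\}\lesssim|z-\tilde z|\lesssim\sigma_i, \tag{3.4}$$

$$z_1-\tilde z_1\gtrsim\sigma_i\quad\text{if }\tilde a_{i+1}\text{ has lower level than }a_{i+1}. \tag{3.5}$$

In particular, $\omega\mapsto z(\omega)$ is continuous and injective. Let $Z$ be the image of the admissible branches, and put $w(z):=w_\omega$ and $\ell_z:=\ell_\omega$.

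**Step 6: verification.** Take two admissible branches, with $i$ and $j$ as above. Then $|w(z)-w(\tilde z)|\le\tau_i\le\Gamma R_i^q$. The slopes agree if $j=\infty$. Otherwise (3.3) and (3.2) give

$$|\theta(z)-\theta(\tilde z)|\le4M\delta_j/\tau_j\le4M(KJ)^jR_j^s\le4M\rho_j^s.$$

Also $|\ell_z-\ell_{\tilde z}|\le4MR_i^s$ on $I_i$. Together with (3.4), this proves a). Property b) is $(\ast)$ with $i=0$.

For c), let $i$ be the last index with $t\in I_i$ along the branch of $z$. Then $t$ lies to the right of $I_{i+1}$, and $r^q\le\tau_i\le\Gamma R_i^q$. If $\gamma\Gamma^{s/q}\le\eta/2$, then (3.2) and (3.3) give

$$|u-\ell_{i+1}(t)|\le\gamma r^s+\tfrac12\eta\delta_i\le\eta\delta_i .$$

By Lemma 3.1 iii), the point $A_{\Pi_i}^{-1}y$ lies in a slice whose letter has lower level than $a_{i+1}$. Apply $(\ast)$ to the corresponding child of $\Pi_i$. We obtain $\tilde z\in Z$ with $\pi(\tilde z)=y$. By (3.4) and (3.5),

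$$z_1-\tilde z_1\gtrsim\sigma_i\gtrsim r+|z-\tilde z|.$$

So c) holds when $\gamma$ is small enough. □

We now pass from $Z$ to the whole space, using the Whitney partition of Section 2. By a), there is a constant $A$ such that

$$|\ell_{z^{(j)}}(t)-\ell_{z^0}(t)|\le A\,d(z)^s\qquad(z\in\operatorname{supp}\phi_j,\ \ 0\le t\le5). \tag{3.6}$$

For $\Lambda>0$ put $w_j:=w(z^{(j)})+\min\{\Lambda d_j^q,3\}$, and extend $w$ by $\sum_jw_j\phi_j$. For $z\in\mathbb R^N$ set

$$\Sigma(z):=\{(t,u):\ w(z)\le t\le5,\ \ |u-\ell_{z^0}(t)|\le A\,d(z)^s\}.$$

**Corollary 3.3.** *If $\Lambda$ is large enough, then the set $\{w\le1\}$ is bounded and the following holds. Whenever $z\notin Z$ and $y\in B\cap\Sigma(z)$, there is $\tilde z\in Z$ with $\pi(\tilde z)=y$ and $z_1-\tilde z_1\ge\gamma|z-\tilde z|$.*

*Proof.* Choose $L$ with $\gamma L^s\ge A$ and $\gamma L\ge1+\gamma$. Write $d=d(z)$. On the support of $\phi_j$, the difference $|w(z^{(j)})-w(z^0)|$ is at most $1$ and is $\lesssim d^q$. So for large $\Lambda$,

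$$w(z)\ge w(z^0)+\min\{(Ld)^q,2\}.$$

This proves the first assertion.

If $y=(t,u)\in B\cap\Sigma(z)$, then $t\le1$, so $t=w(z^0)+r^q$ with $r\ge Ld>0$. Hence $Ad^s\le\gamma r^s$, and Proposition 3.2 c) applies at $z^0$. It gives

$$z_1-\tilde z_1\ge\gamma(Ld+|z^0-\tilde z|)-d\ge\gamma|z-\tilde z|.\qquad\square$$

## 4. OPTIMALITY CONDITIONS

Let $F(x)=G(x)\times\{h(x)\}\subset\mathbb R^l\times\mathbb R^c$, where $l\ge0$. We make two assumptions.

**(H1)** The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and weakly convex. We denote by $\Omega$ the closure of its domain, which is convex.

**(H2)** The values of $G$ are closed and convex with nonempty interior, and $Y_G^*$ does not depend on $x$. For each ball there is $\kappa$ such that all the functions $C_G(p,\cdot)+\kappa|\cdot|^2$, with $p\in Y_G^*$ and $|p|\le1$, are convex on that ball.

**Theorem 4.1.** *Assume (H1) and (H2), and let $c\ge2$ and $q\ge2$ be integers. If $q\ge3$, assume also that $\Omega$ has nonempty interior and a $C^q$ boundary. Let $h$ be of class $C^k$, where*

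$$k\ge\max\Big\{n-c+1-q,\ \frac{n-c+2}2,\ q\Big\}.$$

*Then, for almost every $y$, every local solution of $(P_y)$ has a multiplier. In particular, $k=\max\{3,n-c-1\}$ suffices with no condition on $\Omega$.*

The proof rests on two lemmas. Call $x\in\Omega$ *tangential* if $\operatorname{rank}Dh(x)=c-1$ and some nonzero $\xi$ in the range of $Dh(x)^{\mathsf T}$ satisfies $\langle\xi,x'-x\rangle\ge0$ for all $x'\in\Omega$.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, with $n\ge c$, the image under $h$ of the tangential points is null.*

*Proof.* The assertion is local. Put $N:=n-c+1$. After reordering the components of $h$, we have $C^k$ coordinates $(t,z)\in\mathbb R^{c-1}\times\mathbb R^N$ on a small compact neighborhood, in which $h=(t,\psi(t,z))$. At a tangential point, $\nabla_z\psi=0$, and we may take $\xi=\sum_{i<c}p_i\nabla h_i$ with $\max|p_i|=1$. By symmetry, it is enough to treat the compact set $E$ of points where this holds with $p_1=1$. By Fubini's theorem, we may fix $t_2,\dots,t_{c-1}$.

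Let $Q\subset\mathbb R^N$ be a small cube of side $R$. We claim that the values of $t_1$ at the points of $E$ with $z\in Q$ form a set of measure $\lesssim R^q$.

Suppose that $q=2$. For two such points $x,x'$, Taylor's formula gives

$$t_1'-t_1=\sum_{i<c}p_i\big(h_i(x')-h_i(x)\big)\ge-M|x-x'|^2.$$

Exchanging the points, we get $|t_1-t_1'|\lesssim|t_1-t_1'|^2+|z-z'|^2$. Since the neighborhood is small, $|t_1-t_1'|\lesssim R^2$.

Suppose that $q\ge3$. Near a point of $E$, the boundary of $\Omega$ is a $C^q$ graph $t_1=g(t_2,\dots,t_{c-1},z)$, and $\nabla_zg=0$ on $E$. After localizing once more, the claim follows from (B).

For each fixed $t_1$, (B) also shows that the critical values of $\psi(t,\cdot)$ on $Q$ have measure $o(R^k)$, uniformly in $t$ and $Q$. Sum over $O(R^{-N})$ cubes. The section of $h(E)$ under consideration has area $o(R^{q+k-N})$, which tends to $0$ with $R$. □

**Lemma 4.3.** *Let $h$ and $\Omega$ be as in Theorem 4.1, and let $\varphi$ satisfy (H1), with $\overline{\operatorname{dom}\varphi}=\Omega$. For almost every $b\in\mathbb R^c$, every local minimizer $x\in\operatorname{dom}\varphi$ of $\varphi$ on $h^{-1}(b)$ satisfies*

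$$0\in\partial_e\varphi(x)+Dh(x)^{\mathsf T}\mu\quad\text{for some }\mu\in\mathbb R^c. \tag{4.1}$$

*Proof.* Restricting to the affine hull of $\Omega$, we may assume that $\Omega$ has nonempty interior. We may also assume $n\ge c$, since otherwise the range of $h$ is null.

Let $x$ be a local minimizer at which (4.1) fails. Choose a closed ball $U$ with rational center and radius, containing $x$ in its interior, such that $x$ is a minimizer on $U\cap h^{-1}(b)$. The function

$$V_U(b'):=\inf\{\varphi(x'):x'\in U,\ h(x')=b'\}$$

is lower semicontinuous.

Put $H:=Dh(x)$, and let $T$ be the open convex cone generated by $\operatorname{int}\Omega-x$. On $T$, the directional derivative $\varphi'(x;\cdot)$ is convex, upper semicontinuous and less than $+\infty$. Difference quotients of convex functions are monotone, and $\varphi$ is continuous on $\operatorname{int}\Omega$. Therefore

$$\limsup_{t\searrow0}\frac{\varphi(x+td+o(t))-\varphi(x)}t\le\varphi'(x;d)\qquad(d\in T). \tag{4.2}$$

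We claim that

$$\inf\{\varphi'(x;d):d\in T,\ Hd=e\}=-\infty\qquad\text{for every }e\in HT. \tag{4.3}$$

The convex cone $W=\{(Hd,r):d\in T,\ r>\varphi'(x;d)\}$ is open in $H\mathbb R^n\times\mathbb R$. Suppose it misses a point $(e,r_0)$ with $e\in HT$. Then some linear form $(\mu,\lambda)$ is positive on $W$ and nonpositive at $(e,r_0)$. Since $(e,r)\in W$ for large $r$, we have $\lambda>0$, say $\lambda=1$. Thus $\varphi'(x;d)\ge-\langle H^{\mathsf T}\mu,d\rangle$ on $T$. By weak convexity, $-H^{\mathsf T}\mu\in\partial_e\varphi(x)$. This contradiction proves (4.3).

There are four cases.

**i)** $\operatorname{rank}H=c$. Choose a rational vector $e\ne0$ in the open set $HT$. For $d\in T$ with $Hd=e$, the implicit function theorem gives points $x+td+o(t)$ at which $h=b+te$. By (4.2) and (4.3), $b\in E(V_U,e)$.

**ii)** $\operatorname{rank}H=c-1$ and $0\in HT$. Choose $d\in T$ with $Hd=0$ and $\varphi'(x;d)<-1$. For some $i$, the components of $h$ other than $h_i$ have independent gradients at $x$. They are constant along some $C^1$ curve $x_t=x+td+o(t)$.

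For small $t>0$ we have $\varphi(x_t)\le\varphi(x)-t$. By minimality, $\chi(t):=h_i(x_t)-b_i$ does not vanish for these $t$. Suppose it is positive. For small $r>0$, let $t(r)$ be the first time at which $\chi=r$. Then $t(r)\to0$ as $r\searrow0$, and $t(r)/r\to\infty$ because $\chi(t)=o(t)$. Since $V_U(b+re_i)\le V_U(b)-t(r)$, we get $b\in E(V_U,e_i)$. If $\chi$ is negative, then $b\in E(V_U,-e_i)$.

**iii)** $\operatorname{rank}H=c-1$ and $0\notin HT$. By separation, there is $p$ with $\langle p,Hd\rangle>0$ on $T$. So $x$ is tangential, and $b$ belongs to the null set of Lemma 4.2.

**iv)** $\operatorname{rank}H\le c-2$. Since $c-2+(n-c+2)/k\le c$, the point $b$ belongs to the null set given by (A).

In view of (C), $b$ lies in a fixed countable union of null sets. □

*Proof of Theorem 4.1.* Write $y=(u,b)$. If $l=0$, Lemma 4.3 applies directly, so let $l\ge1$. The function

$$\Delta(x,u):=d(u,G(x))=\max\{C_G(p,x)-\langle p,u\rangle:\ p\in Y_G^*,\ |p|\le1\}$$

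is finite, weakly convex in $x$, and jointly continuous. Since the values of $G$ are convex and solid, any $\bar x$ has a neighborhood on which they all contain one fixed ball.

Consider the countably many triples $(U,a,\varepsilon)$ with rational data such that $U$ is a closed ball and, for all $x\in U$, the set $G(x)$ contains the closed ball of center $a$ and radius $\varepsilon>0$. For each triple, the function

$$V(u,b):=\inf\{f(x):x\in U,\ (u,b)\in F(x)\}$$

is lower semicontinuous and bounded below. It is nondecreasing in $u$ along rays from $a$. Monotone functions are differentiable almost everywhere. So, by polar coordinates, for almost every $(u,b)\in\operatorname{dom}V$ there is $M\ge 0$ with

$$V(a+r(u-a),b)\ge V(u,b)-M(1-r)\qquad(0\le r\le1).$$

If $x\in U$ and $r=\varepsilon/(\varepsilon+\Delta(x,u))$, then convexity gives $a+r(u-a)\in G(x)$. Hence

$$f(x)+(M/\varepsilon)\,\Delta(x,u)\ge V(u,b)\qquad\text{on }U\cap h^{-1}(b).$$

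Thus, for almost every $y$, each local solution $\bar x$ of $(P_y)$ is a local minimizer of $f+j\Delta(\cdot,u)$ on $h^{-1}(b)$ for some integer $j\ge1$.

For fixed $j$ and $u$, apply Lemma 4.3 to this function. The triples $(x,u,b)$ such that $x$ is a local minimizer violating (4.1) form a Borel set. Indeed, the value functions on rational balls are lower semicontinuous, and (4.1) is an $F_\sigma$ condition by weak convexity. The projection of this set on $(u,b)$ is therefore Lebesgue measurable, and it is null by Fubini's theorem.

Outside these null sets, the convex sum rule gives $\mu$ and $\xi\in\partial_e\Delta(\cdot,u)(\bar x)$ such that

$$0\in\partial_ef(\bar x)+j\xi+Dh(\bar x)^{\mathsf T}\mu .$$

On a closed ball around $\bar x$, with $\kappa$ as in (H2), put

$$\Phi(x,p):=C_G(p,x)-\langle p,u\rangle+\kappa|x-\bar x|^2-\langle\xi,x-\bar x\rangle .$$

Then $\min_x\sup_p\Phi=0$, where $p\in Y_G^*$ and $|p|\le1$. The function $\Phi$ is convex and continuous in $x$ and concave in $p$. By the minimax theorem [7], $\sup_p\min_x\Phi=0$. This supremum is attained, because $\inf_x\Phi(x,\cdot)$ is upper semicontinuous on the closed unit ball and equals $-\infty$ outside $Y_G^*$. A maximizer $p$ satisfies

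$$C_G(p,\bar x)=\langle p,u\rangle,\qquad \xi\in\partial_eC_G(p,\cdot)(\bar x).$$

So $(jp,\mu)$ is a multiplier. □

**Remark 4.4.** The theorem does not come from a generic constraint qualification at all feasible points. Let $g\in C^2(\mathbb R^3)$ have compact support and an interval of critical values [16]. For large $\kappa$, the set $\Omega=\{(x_0,z):x_0\ge g(z)+\kappa|z|^2\}$ is convex. For every $b$ in that interval, the level set $x_0-\kappa|z|^2=b$ is tangent to $\partial\Omega$ at some point. Adding free variables and equations fixing them gives the same behavior for every $c$.

Note also that cases iii) and iv) above cannot occur when $c=1$. So for one equation, $h\in C^1$ is enough in every dimension.

The order $n-c+1-q$ was needed only for the tangential points. We now show that it cannot be avoided in high dimension.

**Theorem 4.5.** *Let $q\ge2$ be an integer and $0<\varepsilon<1$. There is $N_0=N_0(q,\varepsilon)$ such that, whenever $c\ge2$ and $n-c\ge N_0$, one can find*

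- *a closed convex set $\Omega\subset\mathbb R^n$ with nonempty interior and $C^q$ boundary,*
- *a map $h:\mathbb R^n\to\mathbb R^c$, locally of class $C^{\,n-c-q,\,1-\varepsilon}$, with $\operatorname{rank}Dh\ge c-1$ everywhere,*
- *a nonempty open set $O\subset\mathbb R^n$ and a set $E\subset\mathbb R^c$ of positive measure,*

*with the following property. For all $v\in O$ and $y\in E$, the problem*

$$\text{Minimize }\langle v,x\rangle\ \text{ subject to }x\in\Omega,\ \ h(x)=y$$

*has solutions, and none of them has a multiplier.*

*Proof.* Put $N:=n-c+1$. Apply Proposition 3.2 and Corollary 3.3 with $q+\varepsilon/2$ and $\varepsilon/2$ in place of $q$ and $\varepsilon$. Then $s=N-q-\varepsilon$. Extend $\beta$ and $\theta$ by $\sum_j\beta(z^{(j)})\phi_j$ and $\sum_j\theta(z^{(j)})\phi_j$.

By Lemma 2.2, $w\in C^q$ and $\beta,\theta\in C^{\,n-c-q,\,1-\varepsilon}$, and all three gradients vanish on $Z$. The function $D^2w$ is bounded near $Z$ by that lemma, and away from $Z$ because the $w_j$ are bounded. Choose $\kappa$ such that $w+\kappa|\cdot|^2$ is convex.

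Write $x=(x_0,z,x'')\in\mathbb R\times\mathbb R^N\times\mathbb R^{c-2}$, and define

$$\Omega:=\{x_0\ge w(z)+\kappa|z|^2\},\qquad h_1(x):=x_0-\kappa|z|^2,$$

$$h(x):=\big(h_1(x),\ \beta(z)+\theta(z)h_1(x),\ x''\big),\qquad E:=B\times\mathbb R^{c-2}.$$

The smoothness and rank assertions are clear.

Let $y=(t,u,y'')\in E$. The feasible points are the points $x(z)=(t+\kappa|z|^2,z,y'')$ such that

$$w(z)\le t,\qquad \beta(z)+\theta(z)t=u .$$

These $z$ form a closed subset of the bounded set $\{w\le1\}$. They include every $z\in Z$ with $\pi(z)=(t,u)$. So solutions exist, by Proposition 3.2 b).

Let $O$ be a small open ball around the vector $(0,e_1,0)$, and let $v\in O$. Suppose that $x(z)$ is feasible and $z\notin Z$. By (3.6), $(t,u)\in\Sigma(z)$. Corollary 3.3 gives a feasible point $x(\tilde z)$ with $z_1-\tilde z_1\ge\gamma|z-\tilde z|>0$. The map $x(\cdot)$ is Lipschitz on $\{w\le1\}$, uniformly in $y$. Hence $\langle v,x(\tilde z)\rangle<\langle v,x(z)\rangle$ if $O$ is small enough. Thus every solution has $z\in Z$.

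At such a point, consider $d:=(2\kappa z_1,e_1,0)$. It satisfies $Dh(x)d=0$ and is orthogonal to the normal cone $N_\Omega(x)$. If $O$ is small enough, then $\langle v,d\rangle>0$. So $0\notin v+N_\Omega(x)+Dh(x)^{\mathsf T}\mathbb R^c$. □

The same phenomenon occurs with no fixed constraint, for an inclusion whose values all have codimension at most one. By Remark 4.4, this is impossible under (H1) and (H2) when $F=G\times\{h\}$ with a scalar $C^1$ function $h$.

**Theorem 4.6.** *For every integer $k\ge1$ and every sufficiently large $n$, there is a mapping $F:\mathbb R^n\rightrightarrows\mathbb R^2$ with the following properties.*

**i)** *Its values are compact and convex, of diameter at least $1$.*

**ii)** *The function $C_F(p,\cdot)$ is of class $C^k$, and its derivatives up to order $k$ are jointly continuous in $(p,x)$.*

**iii)** *For all $v$ in a nonempty open set and all $y$ in a set of positive measure, the problem $(P_y)$ with $f=\langle v,\cdot\rangle$ has solutions. None of them has a multiplier, and none is regular.*

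*Proof.* Apply Section 3 with $N=n$, $q=k+\frac12$ and $\varepsilon=\frac14$, taking $n$ so large that $s\ge q$. For $z\in Z$, let $F(z)$ be the graph of $\ell_z$ over $[w(z),w(z)+1]$. Let $S_j$ be the graph of $\ell_{z^{(j)}}$ over $[w_j,w_j+1]$. For $z\notin Z$, define $F(z)$ as the Minkowski sum

$$F(z):=\sum_j\phi_j(z)S_j .$$

The projection of $F(z)$ on the first axis is $[w(z),w(z)+1]$, so i) holds.

For $z,\tilde z\in Z$, the Hausdorff distance between $F(z)$ and $F(\tilde z)$ is $\lesssim|z-\tilde z|^q$. The distance between $S_j$ and $F(z^{(j)})$ is $\lesssim d_j^q$. So Lemma 2.2 applies to $C_F(p,\cdot)$ with a constant proportional to $|p|$. Its bounds give joint continuity at points of $Z$. Off $Z$, the sum is locally finite. This proves ii), and it shows that $\nabla_zC_F(p,z)=0$ on $Z$ for all $p$.

Let $y\in B$, and let $v$ be near $e_1$. By (3.6), $F(z)\subset\Sigma(z)$. As in the previous proof, solutions exist and all of them lie in $Z$. Since $v\ne0$, there is no multiplier.

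Finally, at a solution $z$ we have $d(y,F(z-rv))=o(r)$ as $r\searrow0$. Regularity would give feasible points $z-rv+o(r)$, whose cost is smaller than that of $z$. □

The mapping of Theorem 4.6 satisfies the Lipschitz, epi-differentiability and semicontinuity assumptions of [1, Section 4]. Only the regularity assumption fails, and it does so on a set of perturbations of positive measure.

We close with the mathematical programming problem

$$(P^*)\qquad \text{Minimize } f_0(x)\ \text{ subject to }\ x\in\Omega,\quad g_i(x)\le u_i\ \ (1\le i\le l),\quad h_j(x)=b_j\ \ (1\le j\le c),$$

where $\Omega\subset\mathbb R^n$ is nonempty, closed and convex, and $f_0$ and the $g_i$ are of class $C^2$. Take for $f$ the sum of $f_0$ and the indicator function of $\Omega$, and put $G(x):=g(x)+\mathbb R^l_+$. Then (H1) and (H2) hold. A multiplier at $\bar x$ is a pair $(\lambda,\mu)\in\mathbb R^l_+\times\mathbb R^c$ such that

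$$\lambda_i(g_i(\bar x)-u_i)=0\ \text{ for all } i,\qquad 0\in\nabla f_0(\bar x)+\sum_i\lambda_i\nabla g_i(\bar x)+\sum_j\mu_j\nabla h_j(\bar x)+N_\Omega(\bar x).$$

**Theorem 4.7.** *There is an absolute constant $N_0$ such that, for all integers $c\ge2$, $n\ge c+N_0$, $l\ge0$ and $k\ge1$, the following are equivalent.*

**i)** *For all data as above with $h\in C^k$, and for almost every $(u,b)$, every local solution of $(P^*)$ has a multiplier.*

**ii)** *$k\ge n-c-1$.*

*Proof.* If $N_0\ge4$, then ii) implies i) by Theorem 4.1. If $k\le n-c-2$, apply Theorem 4.5 with $q=2$ and $\varepsilon=\frac12$, and take $g_i=0$ and $u_i>0$. Then i) fails. □

## REFERENCES

[1] T. AMAHROQ, N. GADHI AND H. RIAHI, Epi-differentiability and optimality conditions for an extremal problem under inclusion constraints, *J. Inequal. Pure Appl. Math.*, **4**(2) (2003), Article 41.

[2] A.S. BESICOVITCH, On Kakeya's problem and a similar one, *Math. Z.*, **27** (1928), 312–320.

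[3] J. BOLTE, A. HOCHART AND E. PAUWELS, Qualification conditions in semi-algebraic programming, *SIAM J. Optim.*, **28** (2018), 1867–1891; arXiv:1705.08219.

[4] J.V. BURKE, Calmness and exact penalization, *SIAM J. Control Optim.*, **29** (1991), 493–497.

[5] F.H. CLARKE, A new approach to Lagrange multipliers, *Math. Oper. Res.*, **1** (1976), 165–174.

[6] D. DRUSVYATSKIY, A.D. IOFFE AND A.S. LEWIS, Generic minimizing behavior in semi-algebraic optimization, *SIAM J. Optim.*, **26** (2016), 513–534.

[7] K. FAN, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.*, **39** (1953), 42–47.

[8] H. FEDERER, *Geometric Measure Theory*, Springer (1969).

[9] R. KAUFMAN, A singular map of a cube onto a square, *J. Differential Geom.*, **14** (1979), 593–594.

[10] O. NIKODYM, Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles, *Fund. Math.*, **10** (1927), 116–168.

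[11] L. RIFFORD, Subdifferentials and minimizing Sard conjecture in sub-Riemannian geometry, arXiv:2302.02660 (2023).

[12] S. SAKS, *Theory of the Integral*, 2nd ed., Monografie Matematyczne (1937).

[13] J.E. SPINGARN, On optimality conditions for structured families of nonlinear programming problems, *Math. Programming*, **22** (1982), 82–92.

[14] J.E. SPINGARN AND R.T. ROCKAFELLAR, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.*, **4** (1979), 425–430.

[15] E.M. STEIN, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press (1970).

[16] H. WHITNEY, A function not constant on a connected set of critical points, *Duke Math. J.*, **1** (1935), 514–517.

[17] Y. YOMDIN, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.*, **264** (1983), 495–515.
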